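\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hg}{\widehat{g}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Minimax estimation of the mixing density\\ in the normal variance-mean mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

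\begin{abstract}
We determine, up to a constant factor, the minimax risk of estimating at a point the mixing density of a normal variance-mean mixture, when the Mellin transform of this density decays like $e^{-\alpha|v|}$. The result covers every $\alpha>0$ and every drift $\mu$. Without drift the rate is $n^{-\alpha/(\pi+2\alpha)}$. A nonzero drift improves it by more than any power of $\log n$: the logarithm of the gain is of order $\sqrt{\log n}$ for $\alpha<3\pi/2$, and of larger order for $\alpha\ge3\pi/2$. The same rate is attained when $\mu$ has to be estimated.
\end{abstract}

\tableofcontents

\section{Introduction and set-up}

Let $\xi$ be a positive random variable with density $g$, let $\eta\sim\mathcal N(0,1)$ be independent of $\xi$, and let $\mu\in\R$. The variable $X=\mu\xi+\sqrt{\xi}\,\eta$ has the density
\begin{equation}\label{model}
p(y;\mu,g)=\int_0^\infty\frac{1}{\sqrt{2\pi s}}\exp\Bigl\{-\frac{(y-\mu s)^2}{2s}\Bigr\}\,g(s)\,ds .
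\end{equation}
These normal variance-mean mixtures include the generalized hyperbolic laws; see Barndorff-Nielsen, Kent and S{\o}rensen \cite{BKS}. Since $X$ is the value at time $\xi$ of a Brownian motion with drift $\mu$, we call $\mu$ the drift.

We wish to estimate $g(x)$, at a fixed point $x>0$, from independent copies $X_1,\dots,X_n$ of $X$. Write $\M[g](z)=\int_0^\infty s^{z-1}g(s)\,ds$. For $\alpha,L>0$ and $0<\gamma_\circ<\gamma^\circ<1$, let $\EE=\EE(\alpha,\gamma_\circ,\gamma^\circ,L)$ be the class of probability densities with
\[
\|g\|_\EE:=\sup_{\gamma\in(\gamma_\circ,\gamma^\circ)}\int_\R e^{\alpha|v|}\,\bigl|\M[g](\gamma+\ii v)\bigr|\,dv\le L .
\]
We always take the version of $g$ given by Mellin inversion, which is real analytic. The main theorem of Belomestny and Panov \cite[Theorem 3.1(i)]{BP} bounds the root mean square error on this class by
\begin{equation}\label{BPrate}
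n^{-\alpha\gamma^\circ/(\pi+2\alpha)},\qquad\text{provided }\gamma^\circ<1/2 .
\end{equation}
They also estimate $\mu$ at the parametric rate and study the plug-in estimator.

The closest other work is by Belomestny and Schoenmakers \cite{BS}, who impose the same condition on a single line $\Re z=\gamma$. For $\mu=0$ and $\gamma>3/4$ they obtain the rate $n^{-\alpha/(\pi+2\alpha)}$ and a lower bound, which agree up to powers of $\log n$. Schulmann \cite{Sch} obtains upper and lower bounds of this order for stopped Bessel processes, on related classes of holomorphic densities. Both arguments use self-similarity, which fails when $\mu\neq0$. For a known nonzero drift and $1/2<\gamma<1$, Theorem 3.4 of \cite{BS} gives the exponent
\[
\frac{\alpha}{\pi+2\alpha}\cdot\frac{\epsilon}{2(1-\gamma)+\epsilon},
\]
where $\epsilon>0$ comes from an additional condition on the characteristic function of $X$. Belomestny, Mai and Schoenmakers \cite{BMS} derive logarithmic rates in the model \eqref{model} under finite smoothness, and Belomestny and Goldenshluger \cite{BG} develop pointwise minimax theory for scale mixtures. We know of no matching bounds on $\EE$ for $\mu\ne0$.

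Here we find the exact order of the minimax risk on $\EE$ for all values of the parameters. For instance, if $\alpha\le\pi/2$, it is
\begin{equation}\label{explicit}
n^{-\frac{\alpha}{\pi+2\alpha}}\;\bigl(1+\mu^2\log n\bigr)^{-\frac{\pi}{4\pi+8\alpha}}\;\exp\bigl\{-c_\alpha|\mu|\sqrt{x\log n}\bigr\},
\qquad c_\alpha=\frac{2}{(1+\cot\frac\alpha2)\sqrt{\pi+2\alpha}},
\end{equation}
uniformly over bounded sets of $\mu$. Thus the exponent in \eqref{BPrate} is more than doubled, and the restriction on $\gamma^\circ$ disappears. Moreover, the driftless rate $n^{-\alpha/(\pi+2\alpha)}$ is not optimal for any $\mu\neq0$: the drift makes the problem strictly easier.

Our estimator continues the Laplace transform of $g$ analytically, away from the parabola on which it is observed. The link between this parabola and the Mellin transform is taken from \cite{BS,BP}. The continuation uses a formula of Carleman--Goluzin--Krylov type; see Aizenberg \cite{Aiz}. It is classical that conformal maps describe the stability of such continuation and supply the extremal functions; see Trefethen \cite{Tre} and Grabovsky and Hovsepyan \cite{GH}. As in \cite{BS}, the lower bound compares a heavy-tailed density with an oscillating perturbation of it. The new work lies in adapting these tools to the parabola so precisely that the two bounds meet.

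Section~\ref{sec:mu} deals with the drift. Section~\ref{sec:known} presents the estimator of $g$ and the main theorem for known $\mu$, and Section~\ref{sec:unknown} treats unknown $\mu$. A case with closed formulas is given in Section~\ref{sec:ex}. All proofs are in Section~\ref{sec:proofs}.

\section{Estimation of the drift $\mu$}\label{sec:mu}

Fix $M>0$ and assume $|\mu|\le M$. Expanding the square in \eqref{model} shows that
\begin{equation}\label{even}
y\mapsto e^{-\mu y}p(y;\mu,g)\quad\text{is an even function.}
\end{equation}
We use the estimating equation that Belomestny and Panov \cite{BP} derived from this fact. Put
\[
W_n(m)=-\frac1n\sum_{k=1}^n e^{-mX_k}\sin(X_k)\,\mathbf 1\{|X_k|\le\pi\},
\]
and let $\hmu_n$ be the smallest minimizer of $|W_n|$ on $[-M,M]$. For $p_0>0$, let $\GG(p_0)$ be the set of densities with $\int_1^2g(s)\,ds\ge p_0$. By analyticity, each $g\in\EE$ belongs to $\GG(p_0)$ for some $p_0$. We need the following exponential version of \cite[Theorem 2.1]{BP}.

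\begin{thm}\label{thm:mu}
There is $c>0$, depending only on $M$ and $p_0$, such that for $|\mu|\le M$ and $g\in\GG(p_0)$,
\[
\PP_{\mu,g}\bigl(|\hmu_n-\mu|>t\bigr)\le 2e^{-cnt^2},\qquad t>0 .
\]
\end{thm}

\section{Estimation of $g$ with known $\mu$}\label{sec:known}

Let $\mu\ge0$. For $\mu<0$, everything below is defined by replacing $(\mu,X_k)$ with $(-\mu,-X_k)$. Set
\[
\theta=\alpha+\pi/2,\qquad \psi_\mu(u)=u^2/2+\ii\mu u .
\]
Conditioning on $\xi$ gives
\begin{equation}\label{cf}
\E\bigl[e^{-\ii uX}\bigr]=\E\bigl[e^{-\xi\psi_\mu(u)}\bigr],\qquad u\in\R .
\end{equation}
So the data provide the Laplace transform of $g$ on a parabola. The assumption $g\in\EE$ extends this transform to the angle $|\arg w|<\theta$ on the Riemann surface of the logarithm. We work in the region between the parabola and the edge of this angle, in the variable $\zeta=\log w$.

The curve $\{\log\psi_\mu(u):u>0\}$ is the graph of a function $\R\to[0,\pi/2)$. Let $D_\mu$ be the domain between this graph and the line $\Im\zeta=\theta$, and let $\Pi=\{0<\Im z<\theta\}$. Denote by
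\[
\Psi_\mu:\Pi\to D_\mu
\]
the conformal map that fixes the two ends $\pm\infty$ and satisfies $\Psi_\mu(z)-z\to0$ as $\Re z\to+\infty$ (Lemma~\ref{lem:map}). For real $t$, define $u_\mu(t)>0$ by $e^{\Psi_\mu(t)}=\psi_\mu(u_\mu(t))$. Only one map is needed for each $\alpha$. Indeed, $\Psi_0$ is the identity, and $\psi_\mu(\mu u)=\mu^2\psi_1(u)$ gives
\begin{equation}\label{scaling}
\Psi_\mu(z)=\Psi_1(z-2\log\mu)+2\log\mu,\qquad u_\mu(t)=\mu\,u_1(t-2\log\mu),\qquad\mu>0 .
\end{equation}

For a large tuning parameter $V$, put
\[
S_V(z)=xe^{\Psi_\mu(z)}-\ii Vz,\qquad \Xi(z)=e^{S_V(z)+\Psi_\mu(z)}\,\Psi_\mu'(z).
\]
The function $S_V$ has exactly one critical point $z_V$ within distance $1/2$ of $\log(V/x)+\ii\pi/2$ (Lemma~\ref{lem:saddle}). Let $d=\min\{\alpha,1\}/10$. Let $\CC$ be the path that runs horizontally from $-\infty$ to $z_V-d(1+\ii)$, then straight to $z_V+d(1+\ii)$, and then horizontally to $+\infty$. With $k(z)=e^{-z^2}/z$, define
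\[
Q(z)=\frac1{2\pi\ii}\int_\CC k(z-z')\,\Xi(z')\,dz',
\qquad
K_{\mu,V}(y)=\frac1\pi\Im\int_\R e^{\ii(Vt-y\,u_\mu(t))}Q(t)\,dt .
\]
The effect of the drift is measured by
\[
\Delta(\mu,V)=\frac{\pi V}{2}-\Re S_V(z_V),\qquad
\Delta_n=\Delta_n(\mu)=\Delta\Bigl(\mu,\frac{\log n}{\pi+2\alpha}\Bigr).
\]
Our estimator is
\[
\hg^{\,\circ}_n(x)=\frac1n\sum_{k=1}^nK_{\mu,V_n(\mu)}(X_k),
\qquad V_n(\mu)=\frac{\log n-\log(1+\Delta_n)}{\pi+2\alpha}.
\]
It does not depend on $\gamma_\circ$, $\gamma^\circ$ or $L$. The main result says that its risk has the optimal order
\[
r_n(\mu)=n^{-\frac{\alpha}{\pi+2\alpha}}\,(1+\Delta_n)^{-\frac{\pi}{2\pi+4\alpha}}\,e^{-\Delta_n}.
\]

\begin{thm}\label{thm:main}
Let $\alpha,L,M,x>0$ and $0<\gamma_\circ<\gamma^\circ<1$. There are positive constants $c,C,n_0,p_*$, depending only on these parameters, such that the following holds for $n\ge n_0$ and $|\mu|\le M$.
\begin{enumerate}[(i)]
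\item The estimator $\hg_n^{\,\circ}$ satisfies
\[
\sup_{g\in\EE}\Bigl(\E_{\mu,g}\bigl|\hg^{\,\circ}_n(x)-g(x)\bigr|^2\Bigr)^{1/2}\le C\,r_n(\mu).
\]
\item Every estimator $\widetilde g_n$, possibly depending on $\mu$, satisfies
\[
\sup_{g\in\EE\cap\GG(p_*)}\Bigl(\E_{\mu,g}\bigl|\widetilde g_n-g(x)\bigr|^2\Bigr)^{1/2}\ge c\,r_n(\mu).
\]
\end{enumerate}
\end{thm}

The next theorem evaluates $\Delta_n$. Its behaviour changes at $\alpha=3\pi/2$.

\begin{thm}\label{thm:delta}
We have $\Delta_n(0)=0$, and $0\le\Delta_n(\mu)=o(\log n)$ for large $n$, uniformly in $|\mu|\le M$.
\begin{enumerate}[(i)]
\item For fixed $\mu\ne0$ and $n\to\infty$,
\[
\Delta_n\sim
\begin{cases}
c_\alpha\,|\mu|\sqrt{x\log n}, & \alpha<3\pi/2,\\[2pt]
(4\pi^{3/2})^{-1}|\mu|\sqrt{x\log n}\,\log\log n, & \alpha=3\pi/2,\\[2pt]
c'_\alpha\,(\mu^2x)^{\frac{2\pi}{2\alpha+\pi}}(\log n)^{\frac{2\alpha-\pi}{2\alpha+\pi}}, & \alpha>3\pi/2,
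\end{cases}
\]
where $c_\alpha$ is given in \eqref{explicit} and $c_\alpha'>0$ depends only on $\alpha$.
\item If $\alpha\le\pi/2$, then $\Delta_n=c_\alpha|\mu|\sqrt{x\log n}+O(1)$ uniformly in $|\mu|\le M$. Hence the minimax risk is of the order \eqref{explicit}.
\end{enumerate}
\end{thm}

\begin{rem}
Our constants depend on $x$. The bound in \cite{BP} is written with the weight $x^{\gamma_\circ}\wedge1$, but this weight cannot give uniformity in both $x$ and $g$. To see this, take a bounded density $g$ with $\|g\|_\EE\le L/2$, a log-normal density $f$, and $w=c\,x^{1-\gamma_\circ}$ with $c$ small. For small $x$, the density $(1-w)g+wx^{-1}f(\cdot/x)$ lies in $\EE$ and differs from $g$ at $x$ by an amount of order $x^{-\gamma_\circ}$. The total variation distance between the two samples is at most $nw$, which tends to $0$ as $x\to0$.
\end{rem}

\begin{rem}
As in \cite{BP}, the index $\alpha$ is assumed known. We do not address the second part of \cite[Theorem 3.1]{BP}, which gives logarithmic rates under polynomial decay of $\M[g]$.
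\end{rem}

\section{Estimation of $g$ with unknown $\mu$}\label{sec:unknown}

Let $n_1=\lfloor n/2\rfloor$, and compute $\hmu=\hmu_{n_1}$ from $X_1,\dots,X_{n_1}$. Put
\[
\hg_n(x)=\frac1{n-n_1}\sum_{k=n_1+1}^nK_{\hmu,V_n(\hmu)}(X_k).
\]
This estimator keeps the whole gain due to the drift. It needs no lower bound on $|\mu|$.

\begin{thm}\label{thm:unknown}
In the setting of Theorem~\ref{thm:main}, let $p_0>0$. There are $C$ and $n_0$, which now also depend on $p_0$, such that for $n\ge n_0$ and $|\mu|\le M$,
\[
\sup_{g\in\EE\cap\GG(p_0)}\Bigl(\E_{\mu,g}\bigl|\hg_n(x)-g(x)\bigr|^2\Bigr)^{1/2}\le C\,r_n(\mu).
\]
\end{thm}

For $p_0\le p_*$, Theorem~\ref{thm:main}(ii) shows that this bound is optimal at every $\mu$.

\section{An explicit example}\label{sec:ex}

Take $\alpha=\pi/2$. For suitable $L$, the class contains, for example, any given log-normal density. Here $\theta=\pi$, and the conformal map is elementary:
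\[
\Psi_\mu(z)=z+\log\bigl(1+\ii\sqrt2\,\mu e^{-z/2}\bigr),\qquad u_\mu(t)=\sqrt2\,e^{t/2}.
\]
The critical point is found from the quadratic equation $u^2+\ii\mu u=2\ii V/x$ for $u=\sqrt2e^{z_V/2}$. The minimax rate is
\[
n^{-1/4}\,(1+\mu^2\log n)^{-1/8}\exp\Bigl\{-|\mu|\sqrt{\frac{x\log n}{2\pi}}\Bigr\},
\]
whereas \eqref{BPrate} equals $n^{-\gamma^\circ/4}$ and is always slower than $n^{-1/8}$.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters in the statement being proved. In particular, all estimates are uniform in $|\mu|\le M$. Except in Section~\ref{pf:mu}, $n$ and $V$ are assumed large.

\subsection{Proof of Theorem~\ref{thm:mu}}\label{pf:mu}

Let $W=\E W_n$. By \eqref{even}, $W(\mu)=0$. For $|m|\le M$, restricting to the event $\xi\in[1,2]$ gives
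\[
W'(m)\ge e^{-\pi M}\,\E\bigl[X\sin X\,\mathbf 1\{|X|\le\pi\}\bigr]\ge c_0>0,
\]
where $c_0$ depends only on $M$ and $p_0$. The function $W_n$ is either strictly increasing or identically zero. Hence $\hmu_n>\mu+t$ implies $\mu+t<M$ and $W_n(\mu+t)\le0\le W(\mu+t)-c_0t$. Similarly, $\hmu_n<\mu-t$ implies $\mu-t>-M$ and $W_n(\mu-t)\ge0\ge W(\mu-t)+c_0t$. The summands of $W_n$ are bounded by $e^{\pi M}$ on $[-M,M]$, so Hoeffding's inequality gives the claim. \qed

\subsection{Auxiliary results}

Put $\lambda=\pi/\theta$ and $\nu=\min\{1/2,\lambda\}$.

\begin{lem}\label{lem:map}
The map $\Psi_1$ exists and is unique. The functions $b(z)=\Psi_1(z)-z$ and $\tau(t)=\log u_1(t)$ have the following properties.
\begin{enumerate}[(i)]
\item $b$ extends holomorphically to $\{-\pi/2<\Im z<2\theta\}$ with bounded imaginary part, and $0\le\Im b<\pi/2$ on $\overline\Pi$. There is $\eps\in(0,d)$ such that, on $\Pi_\eps=\{-3\eps\le\Im z\le\theta+3\eps\}$, we have $\Re\Psi_1'\ge c$, $|\Psi_1'|\le C$, and $b(z)\to0$ uniformly as $\Re z\to+\infty$.
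\item $\tau'$ is bounded, and $2\tau(t)-t-\log2$ tends to $0$ as $t\to+\infty$, together with its first two derivatives.
\item There is $a_\alpha>0$, equal to $\sqrt2/\sin(\theta/2)$ for $\theta<2\pi$ and to $\sqrt2/(2\pi)$ for $\theta=2\pi$, with the following property. Let $\omega(t)=a_\alpha e^{-\nu t}$ if $\theta\ne2\pi$, and $\omega(t)=a_\alpha te^{-t/2}$ if $\theta=2\pi$. Then, locally uniformly in $0<\Im z<2\theta$,
\[
\frac{b^{(j)}(t+z)}{\omega(t)}\longrightarrow(-\nu)^je^{-\nu(z-\ii\theta)},\qquad t\to+\infty,\quad j=0,1,2 .
\]
\item If $\alpha\le\pi/2$, then $\Im b(t+\ii\pi/2)=\omega(t)\sin(\alpha/2)+O(e^{-t})$ as $t\to+\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $\mu=1$.

\textbf{1.} The function $e^{\pi\zeta/(2\theta)}$ maps $\Pi$ and $D$ onto Jordan domains of the sphere. By the theorems of Riemann and Carath\'eodory, there is a conformal map $\Psi:\Pi\to D$ that extends to a homeomorphism of the closures and fixes both ends. It is unique up to a real translation of $z$, which we fix in Step 3. The function $u(t)$ increases from $0$ to $\infty$.

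The harmonic function $h=\Im b$ is bounded on $\Pi$ and vanishes on the upper edge. On the lower edge it equals $h(t)=\arctan(2/u(t))$. Therefore $0\le h<\pi/2$, and
\begin{equation}\label{poisson}
h(t+\ii\phi)=\int_\R P_\phi(t-s)h(s)\,ds,\qquad
P_\phi(s)=\frac{\sin\lambda\phi}{2\theta(\cosh\lambda s-\cos\lambda\phi)} .
\end{equation}
We recall that $\int_\R P_\phi(s)e^{as}ds=\sin(a(\theta-\phi))/\sin(a\theta)$ for $0<a<\lambda$.

The polynomial $\psi(u)=((u+\ii)^2+1)/2$ maps the open first quadrant conformally onto the part of the upper half-plane to the left of the parabola. For $0<\Im z<\pi/2$ we have $\Im\Psi(z)<\pi$, so $e^{\Psi(z)}$ lies in that part. Thus $\tau(z)=\log\psi^{-1}(e^{\Psi(z)})$ is holomorphic there, satisfies $0<\Im\tau<\pi/2$, and has the real boundary values $\log u(t)$. Schwarz reflection extends $\tau$ to $|\Im z|<\pi/2$, with $|\Im\tau|<\pi/2$. The formula
\begin{equation}\label{Psitau}
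\Psi=\tau+\log(\ii+e^\tau/2)
\end{equation}
then extends $\Psi$ to $\Im z>-\pi/2$. Reflection in the upper edge extends it to $\Im z<2\theta$. The imaginary parts of $b$ and $\tau$ are bounded on their respective strips, so each of their derivatives is bounded on closed substrips.

\textbf{2.} Since $\Im\tau$ has the sign of $\Im z$, we have $\tau'>0$ on $\R$. Hence $\Re\Psi'=\tau'\,(1+u^2/(u^2+4))>0$ on $\R$. Likewise $\Psi'>0$ on the upper edge.

By \eqref{poisson}, for $z\in\Pi$, $h(t+z)$ tends to $0$ as $t\to+\infty$, and to $\frac\pi2(1-\Im z/\theta)$ as $t\to-\infty$. So $\Psi'(t+z)$ tends to $1$ and to $\alpha/\theta$, respectively. By Vitali's theorem, this convergence is locally uniform in $-\pi/2<\Im z<2\theta$. It follows that $\Re\Psi'$ is bounded away from zero on both edges. By the minimum principle the same holds on $\Pi$. As $\Psi''$ is bounded, it also holds on $\Pi_\eps$ for small $\eps$.

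\textbf{3.} We now have $\Re\Psi(t)\ge ct-C$ for $t\ge0$, so $h(t)\le2/u(t)$ decays exponentially. By \eqref{poisson}, $b'(t+\ii\theta/2)$ also decays exponentially. Hence $b(t+\ii\theta/2)$ has a limit at $+\infty$, and this limit is real. Exactly one translation of $z$ makes it zero. Since $b'(t+z)\to0$ locally uniformly, (i) follows.

For $0\le\Im z\le1$ and $\Re z\to+\infty$, formula \eqref{Psitau} gives
\begin{equation}\label{tauas}
2\tau(z)-z-\log2=b(z)-\log\bigl(1+2\ii e^{-\tau(z)}\bigr)=b(z)+O(e^{-\Re z/2}).
\end{equation}
By symmetry, the left side tends to zero uniformly on $|\Im z|\le1$. Cauchy's estimates give (ii). In particular, $e^{t/2}h(t)$ is bounded on $\R$ and tends to $\sqrt2$ at $+\infty$.

\textbf{4.} We claim that, for $0<\phi<\theta$,
\begin{equation}\label{hlim}
h(t+\ii\phi)/\omega(t)\to\sin(\nu(\theta-\phi)),\qquad t\to+\infty .
\end{equation}
Write
\[
e^{\nu t}h(t+\ii\phi)=\int_\R\bigl[e^{\nu(t-s)}P_\phi(t-s)\bigr]\,\bigl[e^{\nu s}h(s)\bigr]\,ds .
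\]
If $\theta<2\pi$, the function $e^{s/2}P_\phi(s)$ is integrable, and dominated convergence gives \eqref{hlim}. If $\theta\ge2\pi$, then $\nu=\lambda$, and the first bracket is bounded and tends to $\theta^{-1}\sin(\lambda(\theta-\phi))$ as $t-s\to+\infty$. For $\theta>2\pi$ the second bracket is integrable, so \eqref{hlim} holds with $a_\alpha=\theta^{-1}\int_\R e^{\lambda s}h(s)\,ds$. For $\theta=2\pi$, the ranges $s<0$ and $s>t$ contribute $O(1)$, while $0\le s\le t$ contributes $(\sqrt2\,\theta^{-1}\sin((\theta-\phi)/2)+o(1))\,t$. This proves \eqref{hlim}.

For $\phi_0>0$ we have $P_\phi\le C(\phi_0)P_{\theta/2}$ when $\phi_0\le\phi<\theta$. Also, $h$ is odd about the upper edge. So the harmonic functions $h(t+\cdot)/\omega(t)$ are locally uniformly bounded in $0<\Im z<2\theta$. By \eqref{hlim}, they converge there to $\Im e^{-\nu(z-\ii\theta)}$, locally uniformly with all derivatives. This gives (iii) for $j=1,2$. The case $j=0$ follows by integration from $+\infty$, since $\int_t^\infty\omega\sim\omega(t)/\nu$.

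\textbf{5.} If $\alpha=\pi/2$, then $\sqrt2e^{z/2}$ maps $\Pi$ onto the first quadrant. So $b(z)=\log(1+\ii\sqrt2e^{-z/2})$, which gives (iv).

If $\alpha<\pi/2$, then $\lambda>1$, and \eqref{poisson} gives $h(z)\lesssim e^{-\Re z/2}$ on $\overline\Pi$. By \eqref{tauas} and symmetry, $\Im(2\tau(z)-z)=O(e^{-\Re z/2})$ on $|\Im z|\le1$. Hence $2\tau'(t)-1=O(e^{-t/2})$, and so $2\tau(t)=t+\log2+O(e^{-t/2})$ as $t\to+\infty$. It follows that $h(t)=\sqrt2e^{-t/2}+O(e^{-t})$ on $\R$, the bound being trivial for $t\le0$. Inserting this in \eqref{poisson} gives (iv).
\end{proof}

From now on $0\le\mu\le M$, and we write $\Psi,\psi,u$ for $\Psi_\mu,\psi_\mu,u_\mu$. By \eqref{scaling}, parts (i) and (ii) of Lemma~\ref{lem:map} hold for $\Psi$ and $\log u$, uniformly in $\mu$. They are trivial for $\mu=0$. Put
\[
\sigma=\log(V/x),\qquad \kappa=\omega(\sigma-2\log\mu),\qquad \Lambda=1+V\kappa,\qquad G(t)=e^{-(t-\sigma)^2/2},
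\]
with $\kappa=0$ if $\mu=0$. Since $\omega(t)\lesssim e^{-\nu t/2}$ for $t\ge0$,
\begin{equation}\label{kappa}
\kappa\lesssim\mu^\nu V^{-\nu/2},\qquad 1\le\Lambda\le V .
\end{equation}
On $\Pi_\eps$, Lemma~\ref{lem:map}(i) gives
\begin{equation}\label{bilip}
|\Psi(z)-\Psi(z')|\asymp|z-z'|,\qquad
|\Psi(z)-\sigma|\lesssim1+|\Re z-\sigma|,\qquad
\partial_\phi\Im\Psi(t+\ii\phi)\asymp1 .
\end{equation}
On the upper edge write $\Psi(t+\ii\theta)=\rho(t)+\ii\theta$, with $\rho$ real. Then
\begin{equation}\label{rho}
|\rho'(t)-1|\lesssim\kappa e^{|t-\sigma|}\quad(t\in\R),\qquad
\rho''(t)\gtrsim\kappa e^{-|t-\sigma|}\quad(t\ge\sigma/2).
\end{equation}
Indeed, when $t-2\log\mu$ exceeds a suitable constant, both bounds follow from Lemma~\ref{lem:map}(iii) at $z=\ii\theta$ and from $|(\log\omega)'|\le1$. For the remaining $t$, we have $\kappa e^{|t-\sigma|}\gtrsim1$, and $\rho'$ is bounded.

\begin{lem}\label{lem:saddle}
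The critical point $z_V$ is well defined, and $z_V=\sigma+\ii\pi/2+O(\kappa)$. Put $A=|e^{S_V(z_V)}|=e^{\pi V/2-\Delta(\mu,V)}$.
\begin{enumerate}[(i)]
\item $\Delta(0,V)=0$, and for $\mu>0$,
\[
\Delta(\mu,V)=V\Im b(\sigma-2\log\mu+\ii\pi/2)+O(V\kappa^2)=V\kappa\,(\sin\nu\alpha+o(1)).
\]
\item $|\Delta(\mu,V)-\Delta(m,V)|\lesssim V|\mu-m|^\nu$ for $\mu,m\in[0,M]$.
\item On the three pieces of $\CC$,
\[
|\Xi(z)|\lesssim
\begin{cases}
Ae^{-cV}|e^{\Psi(z)}| & \text{on the left half-line},\\
AVe^{-Vr^2/2} & \text{at } z=z_V+r(1+\ii),\ |r|\le d,\\
A\exp\{-cVe^{\Re z-\sigma}\} & \text{on the right half-line}.
\end{cases}
\]
\item $\bigl|\int_\CC e^{-(\Psi(z)-\sigma)^2}\,\Xi(z)\,dz\bigr|\asymp A\sqrt V$.
\item If $V=V_n(\mu)$, then $e^{\theta V}\sqrt\Lambda\asymp\sqrt n$ and $A/\sqrt n\asymp r_n(\mu)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{1.} Let $\widetilde b(w)=b(\sigma-2\log\mu+\ii\pi/2+w)$, with $\widetilde b=0$ if $\mu=0$. Then
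\[
S_V(\sigma+\ii\pi/2+w)=V\widetilde S(w)+\pi V/2-\ii V\sigma,\qquad
\widetilde S(w)=\ii\bigl(e^{w+\widetilde b(w)}-w\bigr).
\]
By Lemma~\ref{lem:map}(iii), $\widetilde b=O(\kappa)$ on $|w|\le1$. Rouch\'e's theorem gives a unique critical point $w_V$ in $|w|\le1/2$, and $w_V=O(\kappa)$. Hence
\[
\Re\widetilde S(w_V)=\Re\widetilde S(0)+O(\kappa^2)=-\Im\widetilde b(0)+O(\kappa^2).
\]
Together with Lemma~\ref{lem:map}(iii), this gives (i). Since $0<\nu\alpha<\pi$, we have $\Delta(\mu,V)\ge0$ and $1+\Delta(\mu,V)\asymp\Lambda$.

\textbf{2.} The critical point is nondegenerate, so we may differentiate the critical value:
\[
\partial_V\Delta=\frac\pi2-\Im z_V=O(\kappa),\qquad
\partial_\mu\Delta=\frac2\mu\Re\bigl(xe^{\Psi(z_V)}\,\widetilde b\,'(w_V)\bigr)=O(V\kappa/\mu).
\]
By \eqref{kappa}, the second derivative is $O(V\mu^{\nu-1})$, and $\Delta(\mu,V)\to0$ as $\mu\to0$. This proves (ii). The first derivative gives $\Delta(\mu,V_n)=\Delta_n+o(1)$, because $V_n=(\log n)/(2\theta)+O(\log\log n)$. Since $e^{2\theta V_n}=n/(1+\Delta_n)$, part (v) follows.

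\textbf{3.} For $|r|\le d$, the second derivative of $r\mapsto\Re\widetilde S(w_V+r(1+\ii))$ equals $-2e^r\cos r+o(1)\le-1$. This gives the bound on the middle segment. On the half-lines we use
\[
V^{-1}\Re\bigl(S_V(z)-S_V(z_V)\bigr)=e^{\Re\Psi(z)-\sigma}\cos\Im\Psi(z)+\Im z-\pi/2+o(1).
\]
On the left half-line, $0<\Im z\le\Im\Psi(z)<\pi$, so $\cos\Im\Psi(z)\le\sin d+o(1)$. Also, $\Re\Psi$ increases along this half-line. The displayed quantity is therefore at most $e^{-d}\sin d-d+o(1)\le-c$.

On the right half-line, $\Psi(z)=z+o(1)$ and $\Re z-\sigma\ge d+o(1)$. The displayed quantity equals
\[
-e^{\Re z-\sigma}(\sin d+o(1))+d+o(1)\le-ce^{\Re z-\sigma},
\]
because $e^d\sin d>d$. This proves (iii).

\textbf{4.} By (iii), the half-lines contribute $O(A)$ to the integral in (iv). On the middle segment put $r=s/\sqrt V$. For fixed $s$,
\[
S_V(z)-S_V(z_V)\to-s^2,\qquad \Psi(z)-\sigma\to\ii\pi/2,\qquad\Psi'(z)\to1,
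\]
uniformly in $\mu$. By (iii) and dominated convergence, the integral equals
\[
(1+o(1))\,\ii(1+\ii)\,x^{-1}e^{\pi^2/4}\sqrt{\pi V}\,e^{S_V(z_V)} . \qedhere
\]
\end{proof}

We shall use Stirling's formula in the form
\begin{equation}\label{stirling}
|\Gamma(1-\gamma-\ii v)|^{-1}\lesssim(1+|v|)^{\gamma-1/2}e^{\pi|v|/2},\qquad 0\le\gamma\le2,\ v\in\R .
\end{equation}
The reverse inequality holds for each fixed $\gamma\in(0,1)$.

\begin{lem}\label{lem:inv}
Let $0<\gamma<1$, and let $f$ be a complex function given by Mellin inversion on $\Re z=\gamma$, with $\int e^{\alpha|v|}|\M[f](\gamma+\ii v)|\,dv<\infty$. Then
\begin{equation}\label{Ldef}
\LL_f(\zeta)=\frac1{2\pi}\int_\R\M[f](\gamma+\ii v)\,\Gamma(1-\gamma-\ii v)\,e^{(\gamma-1+\ii v)\zeta}\,dv
\end{equation}
is holomorphic in $|\Im\zeta|<\theta$. On each closed substrip it is bounded by a multiple of $|e^{(\gamma-1)\zeta}|$. For $|\Im\zeta|<\pi/2$ it equals $\int_0^\infty\exp\{-se^\zeta\}f(s)\,ds$. Moreover,
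\begin{equation}\label{hankel}
f(x)=\frac1{2\pi\ii}\Bigl(\int_{\Psi(\CC)}-\int_{\Psi(\CC)^*}\Bigr)\exp\{xe^\zeta+\zeta\}\,\LL_f(\zeta)\,d\zeta,
\end{equation}
where the star denotes reflection in the real axis, and both paths run from left to right.
\end{lem}

\begin{proof}
Holomorphy and the bound follow from Stirling's formula. For $|\Im\zeta|<\pi/2$, use Fubini's theorem and $\int_0^\infty e^{-sw}s^{-z}ds=\Gamma(1-z)w^{z-1}$.

By \eqref{bilip}, $\Psi(\CC)$ lies in a closed substrip of $|\Im\zeta|<\theta$. Its imaginary part tends at $+\infty$ to a number in $(\pi/2,\pi)$. So we may insert \eqref{Ldef} in the right side of \eqref{hankel} and exchange the integrals. For $z=\gamma+\ii v$, moving the paths to $\Im\zeta=\pm\pi$ gives Hankel's formula
\[
\frac1{2\pi\ii}\Bigl(\int_{\Psi(\CC)}-\int_{\Psi(\CC)^*}\Bigr)\exp\{xe^\zeta+z\zeta\}\,d\zeta
=\frac{\sin\pi z}{\pi}\,\Gamma(z)\,x^{-z}=\frac{x^{-z}}{\Gamma(1-z)} .
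\]
What remains is the Mellin inversion formula for $f(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{pf:upper}

Fix $\gamma=(\gamma_\circ+\gamma^\circ)/2$. We use van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein}: if $\varphi$ is real and smooth on an interval $I$, with $|\varphi''|\ge B>0$, then
\[
\Bigl|\int_Ie^{\ii\varphi}f\Bigr|\le CB^{-1/2}\Bigl(\sup_I|f|+\int_I|f'|\Bigr)
\]
with an absolute constant $C$. We apply it on the intervals $I_j=[\sigma+j,\sigma+j+1]$, for integers $j\ge-\sigma/2$. The rest of the real line lies in $t\le\sigma/2+1$, where
\begin{equation}\label{rest}
\int_{-\infty}^{\sigma/2+1}e^{C|t-\sigma|}G(t)\,dt\lesssim e^{-\sigma^2/10}\lesssim V^{-1}.
\end{equation}

\textbf{1.} We first bound $Q$. Write $Q=Q_1+Q_2$, where $Q_2$ is the contribution of the left half-line of $\CC$. Let $z=t+\ii\phi$ with $\phi=0$ or $|\phi-\theta|\le\eps$. Such points stay away from $\CC$. Hence, for $z'\in\CC$ and $t'=\Re z'$,
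\[
|k(z-z')|+|k'(z-z')|\lesssim e^{-(t-t')^2}\le G(t)\,e^{(t'-\sigma)^2}.
\]
Lemma~\ref{lem:saddle}(iii) now gives
\begin{equation}\label{Q1}
|Q_1(z)|+|Q_1'(z)|\lesssim A\sqrt V\,G(t).
\end{equation}
Let $0<a\le1$. By \eqref{bilip}, $\int_\R|k(z-z')e^{(a-1)\Psi(z)}|\,dt\lesssim|e^{(a-1)\Psi(z')}|$. Since $\Re\Psi'\ge c$, the integral of $|e^{a\Psi}|$ over the left half-line is $O(V/a)$. Thus there is $c_1>0$, independent of $a$, such that
\begin{equation}\label{Q2}
\int_\R\bigl|e^{(a-1)\Psi(t+\ii\phi)}\,Q_2(t+\ii\phi)\bigr|\,dt\lesssim a^{-1}Ae^{-c_1V}.
\end{equation}

\textbf{2.} Next we bound the variance, by showing that
\begin{equation}\label{supK}
\sup_{y\in\R}|K_{\mu,V}(y)|\lesssim A .
\end{equation}
By \eqref{Q2} with $a=1$, and by \eqref{rest}, it suffices to consider $Q_1$ on the intervals $I_j$. On $I_j$ substitute $r=u(t)/u(\sigma+j)$. Writing $\tau=\log u$, Lemma~\ref{lem:map}(ii) gives $1\le r\le2$ and
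\[
\frac{dt}{dr}=\frac1{r\tau'}\asymp1,\qquad
-\frac{d^2t}{dr^2}=\frac{(\tau')^2+\tau''}{r^2(\tau')^3}\asymp1 .
\]
For every $y$, the phase $Vt(r)-y\,u(\sigma+j)\,r$ has a second derivative of order $V$. By van der Corput's lemma and \eqref{Q1}, the interval $I_j$ contributes $O(Ae^{-j^2/4})$. Summing over $j$ proves \eqref{supK}.

\textbf{3.} We now represent the bias. Put $f(z)=\LL_g(\Psi(z))$. Since $g$ is real, \eqref{hankel} reads
\[
g(x)=\frac1\pi\Im\int_\CC f(z')e^{\ii Vz'}\,\Xi(z')\,dz' .
\]
On $0\le\Im z\le\theta-\eps$, the function $f$ is holomorphic, and $|f|\lesssim|e^{(\gamma-1)\Psi}|$. For $z'\in\CC$, Cauchy's formula gives
\[
f(z')e^{\ii Vz'}=\frac1{2\pi\ii}\Bigl(\int_\R-\int_{\R+\ii(\theta-\eps)}\Bigr)f(z)e^{\ii Vz}k(z-z')\,dz .
\]
The estimates of Step 1 justify Fubini's theorem, so
\[
g(x)=\frac1\pi\Im\Bigl(\int_\R-\int_{\R+\ii(\theta-\eps)}\Bigr)f(z)e^{\ii Vz}Q(z)\,dz .
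\]
By \eqref{cf}, $f(t)=\E e^{-\ii u(t)X}$ for real $t$. The first term is therefore $\E K_{\mu,V}(X)$. Inserting \eqref{Ldef} in the second, we obtain
\begin{equation}\label{biasrep}
\bigl|\E K_{\mu,V}(X)-g(x)\bigr|\le\frac1{2\pi^2}\int_\R\bigl|\M[g](\gamma+\ii v)\,\Gamma(1-\gamma-\ii v)\,J(v)\bigr|\,dv,
\end{equation}
where
\[
J(v)=\int_{\R+\ii\phi}e^{\ii v\Psi(z)+\ii Vz}\,e^{(\gamma-1)\Psi(z)}Q(z)\,dz .
\]
Here $\phi=\theta-\eps$. By Cauchy's theorem and Step 1, any $\phi\in[\theta-\eps,\theta+\eps]$ gives the same value.

\textbf{4.} We claim that
\begin{equation}\label{Jbound}
|\Gamma(1-\gamma-\ii v)J(v)|\lesssim e^{\alpha|v|}\,Ae^{-\theta V}\Lambda^{-1/2},\qquad v\in\R .
\end{equation}
On each admissible line, $\int|e^{(\gamma-1)\Psi}Q|\,|dz|\lesssim AV^{\gamma-1/2}$. Let $C_0$ be a large constant. If $|v|\le V/C_0$, take $\phi=\theta+\eps$, where $0<\Im\Psi\le\theta+C\eps$. If $|v|\ge C_0V$, take $\phi=\theta-\eps$, where $0<\Im\Psi\le\theta-c\eps$. In both cases
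\[
|e^{\ii v\Psi(z)+\ii Vz}|\le e^{\theta(|v|-V)}e^{-c(|v|+V)},
\]
and \eqref{Jbound} follows from Stirling's formula and $\Lambda\le V$.

If $V/C_0<|v|<C_0V$, take $\phi=\theta$. Then
\[
|J(v)|\le e^{\theta(|v|-V)}\Bigl|\int_\R e^{\ii(v\rho(t)+Vt)}\,e^{(\gamma-1)\rho(t)}Q(t+\ii\theta)\,dt\Bigr| .
\]
On $I_j$, the function $e^{(\gamma-1)\rho(t)}Q_1(t+\ii\theta)$ and its derivative are $O(AV^{\gamma-1/2}e^{-j^2/4})$. By \eqref{rho}, $|v\rho''|\gtrsim V\kappa e^{-|j|}$ there. Use van der Corput's lemma if $V\kappa\ge1$, and the trivial bound otherwise. In either case, $Q_1$ on $I_j$ contributes
\[
O\bigl(AV^{\gamma-1/2}\Lambda^{-1/2}e^{|j|/2-j^2/4}\bigr).
\]
Summing over $j$, and adding the terms controlled by \eqref{rest} and \eqref{Q2}, we get $|J(v)|\lesssim e^{\theta(|v|-V)}AV^{\gamma-1/2}\Lambda^{-1/2}$. In this range $|\Gamma(1-\gamma-\ii v)|\asymp V^{1/2-\gamma}e^{-\pi|v|/2}$, so \eqref{Jbound} holds again.

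\textbf{5.} By \eqref{biasrep} and \eqref{Jbound},
\begin{equation}\label{bias}
\sup_{g\in\EE}\bigl|\E_{\mu,g}K_{\mu,V}(X)-g(x)\bigr|\lesssim Ae^{-\theta V}\Lambda^{-1/2}.
\end{equation}
With \eqref{supK}, the root mean square error is $O\bigl(A(n^{-1/2}+e^{-\theta V}\Lambda^{-1/2})\bigr)$. For $V=V_n(\mu)$ this is $O(r_n(\mu))$, by Lemma~\ref{lem:saddle}(v). \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We construct a perturbation $\delta$ by prescribing its Laplace transform. This transform will be bounded on the parabola and of size $e^{\theta V}$ on the edge of the angle.

\textbf{1.} Let $\Phi$ be the inverse of $\Psi|_{\Pi_\eps}$, and put $\ell(\phi)=\Psi(\R+\ii\phi)$. By Lemma~\ref{lem:map}(i), the curves $\ell(\phi)$ are graphs of uniformly bounded, uniformly Lipschitz functions. They are ordered by $\phi$, and $\operatorname{dist}(\ell(\phi),\ell(\phi'))\gtrsim|\phi-\phi'|$. Define
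\[
F(\zeta)=\exp\{-\ii V\Phi(\zeta)-(\zeta-\sigma)^2\},\qquad
B_j(\zeta)=\frac1{2\pi\ii}\int_{\ell(-j\eps)}F(\zeta')\,k(\zeta'-\zeta)\,d\zeta',\quad j=1,3 .
\]
Note that $|F(\zeta)|\asymp e^{V\phi}e^{-(\Re\zeta-\sigma)^2}$ on $\ell(\phi)$. Between $\ell(-3\eps)$ and $\ell(-\eps)$, Cauchy's formula gives $F=B_3-B_1$. Hence
\[
H=\begin{cases}F-B_3&\text{above }\ell(-3\eps),\\ -B_1&\text{below }\ell(-\eps)\end{cases}
\]
is a well-defined holomorphic function on the region below $\ell(\theta+3\eps)$.

Let $|\Im\zeta|\le\theta+1$. Use the first expression for $H$ on or above $\ell(-2\eps)$, and the second below it. The path of integration then stays away from $\zeta$. So the relevant $B_j$ and $B_j'$ are bounded by a multiple of
\[
\int_\R e^{-(t-\sigma)^2-(t-\Re\zeta)^2}dt\asymp G(\Re\zeta).
\]
Consequently,
\begin{align}
|H-F|+|H'-F'|&\lesssim G(\Re\zeta)&&\text{on }\overline{D_\mu},\label{H1}\\
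|H|&\lesssim G(\Re\zeta)&&\text{on or below }\ell(1/V),\ \text{for }\Im\zeta\ge-\theta-1.\label{H2}
\end{align}

\textbf{2.} Introduce the entire functions
\[
\widehat H(z)=\int_\R H(t)e^{(1-z)t}\,dt,\qquad N(z)=\frac{\widehat H(z)}{\Gamma(1-z)} .
\]
Let $0\le\gamma\le2$. For $v\ge0$, move the line of integration to $\Im\zeta=-\theta-1$. For $v\le0$, either keep it or move it to $\Im\zeta=\theta$. By \eqref{H1} and \eqref{H2},
\begin{equation}\label{Hhat}
|\widehat H(\gamma+\ii v)|\lesssim V^{1-\gamma}\cdot
\begin{cases}e^{-(\theta+1)v},&v\ge0,\\ \min\{1,e^{\theta(V-|v|)}\},&v\le0.\end{cases}
\end{equation}
Since $\theta>\pi/2$, this and \eqref{stirling} give $\int|N(\gamma+\ii v)|\,dv\lesssim\sqrt V e^{\pi V/2}$. Define
\[
\delta(s)=\frac1{2\pi}\int_\R N(\gamma+\ii v)\,s^{-\gamma-\ii v}\,dv,\qquad s>0,
\]
which does not depend on $\gamma\in[0,2]$. Taking $\gamma=0$ and $\gamma=2$, we get
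\begin{equation}\label{d1}
|\delta(s)|\lesssim\sqrt V e^{\pi V/2}(1+s)^{-2}.
\end{equation}
By Fourier inversion, $\M[\delta]=N$ on $0<\Re z<2$. In the same way $\LL_\delta=H$ on $\R$, and hence on $|\Im\zeta|<\theta$. In particular, $\int_0^\infty\delta(s)\,ds=N(1)=0$.

\textbf{3.} We show that
\begin{equation}\label{d2}
\|\delta\|_\EE\lesssim\sqrt{V\Lambda}\;e^{\theta V}.
\end{equation}
Let $\gamma_\circ<\gamma<\gamma^\circ$. By \eqref{Hhat}, the range $v\ge0$ contributes $O(V)$. For $v\le0$, put
\[
U(t)=V^{\gamma-1}e^{-\theta V}e^{(1-\gamma+\ii V)t}H(t+\ii\theta),\qquad
\widetilde U(v)=\int_\R e^{-\ii vt}U(t)\,dt .
\]
Then $|\widehat H(\gamma+\ii v)|=V^{1-\gamma}e^{\theta(V-|v|)}|\widetilde U(v+V)|$.

We have $\Phi(t+\ii\theta)=\rho^{-1}(t)+\ii\theta$. By \eqref{bilip} and \eqref{rho}, the derivative of the phase $V(t-\rho^{-1}(t))$ is $O(V\kappa e^{C|t-\sigma|})$. Together with \eqref{H1}, this gives $\|U\|_2\lesssim1$ and $\|U'\|_2\lesssim\Lambda$. Splitting the integral at $|v+V|=V/2$ and using $\Lambda\le V$, we also find
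\[
\int_\R\frac{(1+|v|)^{2\gamma-1}}{\Lambda^2+(v+V)^2}\,dv\lesssim\frac{V^{2\gamma-1}}\Lambda+V^{2\gamma-2}\lesssim\frac{V^{2\gamma-1}}{\Lambda},
\]
uniformly in $\gamma$. By \eqref{stirling}, the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
\int_{-\infty}^0e^{\alpha|v|}|N(\gamma+\ii v)|\,dv
&\lesssim V^{1-\gamma}e^{\theta V}\int_\R(1+|v|)^{\gamma-1/2}|\widetilde U(v+V)|\,dv\\
&\lesssim V^{1/2}e^{\theta V}\Lambda^{-1/2}\bigl(\Lambda\|U\|_2+\|U'\|_2\bigr).
\end{align*}
This proves \eqref{d2}.

\textbf{4.} Next,
\begin{equation}\label{d3}
|\delta(x)|\gtrsim A\sqrt V .
\end{equation}
To see this, apply \eqref{hankel} to $\delta$. By \eqref{H1} and \eqref{H2}, $H=F+O(1)$ on $\Psi(\CC)$, and $H=O(1)$ on $\Psi(\CC)^*$. Hence
\[
2\pi\ii\,\delta(x)=\int_\CC e^{-(\Psi(z)-\sigma)^2}\Xi(z)\,dz+O\Bigl(\int_\CC e^{-V\Im z}|\Xi(z)|\,|dz|\Bigr).
\]
Since $\Im z\ge1$ on $\CC$, parts (iii) and (iv) of Lemma~\ref{lem:saddle} give \eqref{d3}.

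\textbf{5.} Let $q(y)=p(y;\mu,\delta)$ be defined by \eqref{model}. For $u\neq0$, its Fourier transform is
\[
\widetilde q(u)=\int_\R e^{-\ii uy}q(y)\,dy=H(\log\psi(u)).
\]
The point $\log\psi(u)$ lies on or below $\ell(0)$. So \eqref{H2} holds on a disc of radius $c/V$ around it, and Cauchy's estimate bounds $H'$ there.

The derivative of $\log|\psi(u)|$ with respect to $\log|u|$ lies in $[1,2]$, and $\log|\psi(\pm\sqrt V)|=\sigma+O(1)$. Also, $|\psi'(u)/\psi(u)|\le2/|u|$. Therefore
\[
|\widetilde q(u)|+\frac{|u|}V\,|\widetilde q\,'(u)|\lesssim\exp\Bigl\{-\frac18\log^2\frac{|u|}{\sqrt V}\Bigr\}.
\]
Since $\widetilde q$ is continuous at $0$, Plancherel's theorem gives
\begin{equation}\label{d4}
\int_\R(V+y^2)\,|q(y)|^2\,dy\lesssim V^{3/2}.
\end{equation}

\textbf{6.} We now choose the base density. Let $f$ be the density of $Ze^{\eta}$, where $Z$ has the density $\frac13\min\{1,s^{-3/2}\}$ and $\eta\sim\mathcal N(0,1)$ is independent of $Z$. Then $f(s)\gtrsim(1+s)^{-3/2}$, and
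\[
\M[f](z)=\frac13\Bigl(\frac1z+\frac1{3/2-z}\Bigr)e^{(z-1)^2/2}.
\]
For $T\ge1$, the density $f_T(s)=T^{-1}f(s/T)$ satisfies $\|f_T\|_\EE\lesssim T^{\gamma^\circ-1}$. Fix $T_0\ge1$ such that $\|f_T\|_\EE\le L/2$ for all $T\ge T_0$. Put
\[
R(Y)=\frac{2Y^2}{1+2\mu Y},\qquad T=R(\sqrt V),\qquad g_0=\frac{f_{T_0}+f_T}2 .
\]
For large $V$ we have $T\ge T_0$, so $\|g_0\|_\EE\le L/2$.

Let $y\ge0$, $Y=\max\{y,\sqrt V\}$ and $R=R(Y)$. Then $V/Y^2\le T/R\le1$, and
\[
f_T(s)\gtrsim T^{1/2}(R+s)^{-3/2}\gtrsim T^{1/2}R^{-3/2}e^{-s/R}.
\]
Since $\sqrt{\mu^2+2/R}=\mu+1/Y$, the integral \eqref{model} with $e^{-s/R}$ in place of $g(s)$ equals $e^{-y/Y}/(\mu+1/Y)$. As $R(\mu+1/Y)\le2Y$, we obtain
\[
p(y;\mu,g_0)\gtrsim\frac{\sqrt{T/R}}{Y}\ge\frac{\sqrt V}{V+y^2},\qquad y\ge0 .
\]
Property \eqref{even} also holds for $q$. So the value of $|q|^2/p(\cdot\,;\mu,g_0)$ at $-y$ is $e^{-2\mu y}\le1$ times its value at $y\ge0$. By \eqref{d4},
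\begin{equation}\label{d5}
\int_\R\frac{|q(y)|^2}{p(y;\mu,g_0)}\,dy\lesssim V .
\end{equation}

\textbf{7.} Take $V=V_n(\mu)$. Let $\delta_1$ be whichever of $\Re\delta$ and $\Im\delta$ has the larger modulus at $x$. Then $\int\delta_1=0$, and \eqref{d1}, \eqref{d2}, \eqref{d3} and \eqref{d5} remain valid for $\delta_1$. For a small constant $c_2>0$, set
\[
g_1=g_0+c_2(nV)^{-1/2}\delta_1 .
\]
We have $n^{-1/2}e^{\pi V/2}\le n^{-\alpha/(\pi+2\alpha)}\to0$ and $g_0(s)\gtrsim(1+s)^{-3/2}$. By \eqref{d1}, $g_1\ge g_0/2$ for large $n$. Hence $g_1$ is a probability density, and $g_0,g_1\in\GG(p_*)$ with $p_*=\frac14\int_1^2f_{T_0}$.

By \eqref{d2} and Lemma~\ref{lem:saddle}(v), $\|g_1-g_0\|_\EE\le Cc_2$. By \eqref{d5}, the $\chi^2$-divergence of $p(\cdot\,;\mu,g_1)$ from $p(\cdot\,;\mu,g_0)$ is at most $Cc_2^2/n$. Fix $c_2$ so that these bounds are at most $L/2$ and $1/n$, respectively. Then $g_0,g_1\in\EE$, and the $\chi^2$-divergence between the laws of the two samples is at most $e-1<2$.

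Under this condition, the two-point bound \cite[Theorem 2.2(iii)]{Tsy} states that any estimator errs by at least $|g_1(x)-g_0(x)|/2$ with probability at least $e^{-2}/4$, under one of the two laws. Finally, by \eqref{d3} and Lemma~\ref{lem:saddle}(v),
\[
|g_1(x)-g_0(x)|\gtrsim A/\sqrt n\asymp r_n(\mu).
\]
This proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:delta}}

Take $V=(\log n)/(\pi+2\alpha)$. Lemma~\ref{lem:saddle}(i) and \eqref{kappa} give the first assertion. For $\mu\ne0$ they also give
\[
\Delta_n\sim V\sin(\nu\alpha)\;\omega\Bigl(\log\frac V{\mu^2x}\Bigr).
\]
For $\alpha<3\pi/2$, the right side equals
\[
\frac{\sqrt2\,\sin(\alpha/2)}{\sin(\alpha/2+\pi/4)}\,|\mu|\sqrt{xV}=c_\alpha|\mu|\sqrt{x\log n}.
\]
For $\alpha=3\pi/2$, it is asymptotic to $(2\pi)^{-1}|\mu|\sqrt{xV}\log V$, with $V=(\log n)/(4\pi)$. For $\alpha>3\pi/2$, it equals $a_\alpha\sin(\lambda\alpha)(\mu^2x)^\lambda V^{1-\lambda}$. This proves (i).

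If $\alpha\le\pi/2$, then $V\kappa^2=O(\mu^2x)$. Lemmas~\ref{lem:map}(iv) and~\ref{lem:saddle}(i) give $\Delta_n=V\kappa\sin(\alpha/2)+O(\mu^2x)$, which is (ii). \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

\textbf{1.} Condition on $\hmu=m$. After a reflection we may assume $m\ge0$, while $\mu$ may have either sign. Let $V=V_n(m)$, and let $\Psi,u,Q,A$ and $K=K_{m,V}$ be built from $m$. By \eqref{supK}, \eqref{bias} and Lemma~\ref{lem:saddle}(v), both the conditional standard deviation of $\hg_n(x)$ and $|\E_{m,g}K(X)-g(x)|$ are $O(r_n(m))$.

It remains to compare $\E_{\mu,g}K(X)$ with $\E_{m,g}K(X)$. By \eqref{cf} and the inequality $se^{-su^2/2}\le u^{-2}$,
\[
\bigl|\E_{\mu,g}e^{-\ii uX}-\E_{m,g}e^{-\ii uX}\bigr|\le\min\{2,|\mu-m|/u\},\qquad u>0 .
\]
Therefore
\[
\bigl|\E_{\mu,g}K(X)-\E_{m,g}K(X)\bigr|\le\int_\R\min\Bigl\{2,\frac{|\mu-m|}{u(t)}\Bigr\}\bigl(|Q_1(t)|+|Q_2(t)|\bigr)\,dt .
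\]
Lemma~\ref{lem:map}(ii) gives $1/u(t)\lesssim V^{-1/2}e^{C|t-\sigma|}$. By \eqref{Q1}, the term with $Q_1$ is $O(A|\mu-m|)$.

For the term with $Q_2$, take $a=\min\{1/2,c_1/(2\theta)\}$. Since $V\ge(\log n)/(4\theta)$, we have $e^{-c_1V}\le n^{-a/2}$. For $u\le1$ we have $|\psi_m(u)|\le(M+1)u$, so $1/u(t)\lesssim1+|e^{-\Psi(t)}|$. The minimum in the integrand is thus at most a multiple of $|\mu-m|^{1-a}(1+|e^{(a-1)\Psi(t)}|)$. By \eqref{Q2}, this term is at most a multiple of
\[
An^{-a/2}|\mu-m|^{1-a}\le A\bigl(n^{-1/2}+|\mu-m|\bigr).
\]
Since $A\asymp\sqrt n\,r_n(m)$, we have shown that
\[
\E_{\mu,g}\bigl[|\hg_n(x)-g(x)|^2\,\big|\,\hmu\bigr]\lesssim r_n(\hmu)^2\bigl(1+n|\hmu-\mu|^2\bigr).
\]

\textbf{2.} On the event $|\hmu-\mu|\le n^{-1/4}$, Lemma~\ref{lem:saddle}(ii) gives $\Delta_n(\hmu)=\Delta_n(\mu)+o(1)$, so $r_n(\hmu)\asymp r_n(\mu)$. By Theorem~\ref{thm:mu}, $n\,\E|\hmu-\mu|^2\lesssim1$. This event therefore contributes $O(r_n(\mu)^2)$ to the mean square error.

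On the complementary event we use $r_n(\hmu)\le1$ and $|\hmu-\mu|\le2M$. By Theorem~\ref{thm:mu}, its contribution is $O(ne^{-c\sqrt n})$. This is $o(r_n(\mu)^2)$, because $r_n(\mu)\ge n^{-1/2}$ for large $n$ by Theorem~\ref{thm:delta}. \qed

\end{document}
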